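\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{warning}[theorem]{Warning}

\DeclareMathOperator{\rcs}{rcs}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Eulerian rigidly convex sets are spectrahedra, but only of superpolynomial size}
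\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The real zero multivariate Eulerian polynomial of degree $n$ defines a rigidly convex set $\Eu_n\subseteq\R^n$. Gonz\'alez Nevado showed that a spectrahedral relaxation of size $n+1$ is very accurate along the diagonal of $\Eu_n$. He left open whether $\Eu_n$ is a spectrahedron and how accurate relaxations are in other directions. We prove that $\Eu_n$ is a spectrahedron and that, for large $n$, its least size lies between $\exp(c(n/\log n)^{1/6})$ and $\exp(O(n^2\log n))$, where $c>0$ is an absolute constant. The lower bound survives very rough approximation: if a spectrahedron $S$ of size $N$, with $2\leq N\leq\exp(c(n/\log n)^{1/6})$, satisfies $\Eu_n\subseteq S\subseteq K\Eu_n$, then $K\geq\exp(cn/(\log N)^4)$. A translated orthant achieves $K=4^{n+1}$, so the best factor available in polynomial size is $\exp(n^{1-o(1)})$. The proof finds an approximate chain of Lorentz cones inside $\Eu_n$ and follows the entropy of the linearizing vectors along this chain.
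\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

The rows of Pascal's triangle and of Euler's triangle list the coefficients of real-rooted polynomials, and both sequences of polynomials lift naturally to several variables. Gonz\'alez Nevado \cite{gn2} proposed to compare the convex sets defined by the two liftings. We begin with this comparison, because our results make it quantitative.

\begin{definition}[Rigidly convex sets]\cite{hv,schw}
A polynomial $p\in\R[x_1,\dots,x_n]$ is \textit{real zero} (RZ) if $p(0)\neq0$ and its restriction to each real line through the origin has only real roots. Its \textit{rigidly convex set} (RCS) $\rcs(p)$ is the closure of the connected component of $\{p\neq0\}$ that contains the origin.
\end{definition}

\begin{definition}[Spectrahedra and their size]
A \textit{spectrahedron of size $N$} is a set $\{x\in\R^n\mid L(x)\succeq0\}$, where $L=L_0+\sum_ix_iL_i$ is a \textit{linear matrix polynomial} (LMP) with coefficients in the space $\sym_N$ of real symmetric $N\times N$ matrices. It is a \textit{relaxation} of any set that it contains.
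\end{definition}

\begin{construction}[Pascal's triangle]
The polynomial $(1+x)^n$ lifts to $\prod_{i=1}^n(1+x_i)$. The RCS of this lifting is the translated orthant $\Pa_n:=\{x\mid x_i\geq-1\text{ for all }i\}$, a spectrahedron of size $n$.
\end{construction}

\begin{construction}[Euler's triangle]
Put $A^h_0:=1$ and
\begin{equation}\label{rec}
A^h_n:=(x_n+y_n)A^h_{n-1}+x_ny_n\sum_{i=1}^{n-1}\left(\frac{\partial}{\partial x_i}+\frac{\partial}{\partial y_i}\right)A^h_{n-1}.
\end{equation}
These polynomials, due to Br\"and\'en, are real stable \cite{bhvw,hagvis,viswil}. The polynomial $A_n(\mathbf x):=A_n^h(\mathbf x,\mathbf 1)$ is RZ \cite{gn1}, and its diagonal $A_n(t,\dots,t)$ is the Eulerian polynomial of degree $n$. The \textit{Eulerian RCS} is $\Eu_n:=\rcs(A_n)$.
\end{construction}

Whether $\Eu_n$ is a spectrahedron is left open in \cite[Section 1]{gn2}. The papers \cite{gn1,gn2} study instead the relaxation $S(A_n)$ of size $n+1$ constructed by Schweighofer \cite{schw,sawsch}. They show that it is very accurate along the diagonal, where it recovers the extreme root of the Eulerian polynomial with relative error tending to zero. The diagonal serves there as a first measure of global accuracy, and \cite{gn2} calls for measures that see more than one line. We apply the same relative error to all rays from the origin at once.

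\begin{definition}[Ratio of a relaxation]
The \textit{ratio} of a relaxation $S$ of $\Eu_n$ is
$$\rat(S):=\inf\{K\geq1\mid S\subseteq K\Eu_n\}\in[1,\infty].$$
\end{definition}

We will see that ratio $1$ can be attained, but only with large matrices. With matrices of polynomial size, the logarithm of the ratio is $n^{1-o(1)}$ at best, and a dilation of Pascal's orthant already achieves this order.

\section{Contents}

Section \ref{over} states the results and compares them with earlier work. Section \ref{prelim} recalls what we need about stable polynomials, and Section \ref{count} derives two formulas by counting permutations. The first formula gives an exact LMP in Section \ref{spec}. The lower bound occupies the following sections. After the entropy facts of Section \ref{entropy} and a dimension bound in Section \ref{cliff}, we prove in Section \ref{chain} that chains of Lorentz cones need large LMPs. Section \ref{embed} uses the second formula to find such a chain in $\Eu_n$, and Section \ref{explo} completes the proof. Section \ref{other} discusses what remains open and Section \ref{con} concludes.

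\section{Overview}\label{over}

The first result answers the question of spectrahedrality.

\begin{theorem}[Exact description]\label{exact}
For every $n\geq1$, the set $\Eu_n$ is a spectrahedron of size at most $(2n^2)^{2n^2}$.
\end{theorem}

The second is our main result. It applies to every spectrahedral relaxation, however it is constructed.

\begin{theorem}[Size against accuracy]\label{main}
There is an absolute constant $c>0$ with the following property. Let $n\geq2$ and let $S$ be a spectrahedral relaxation of $\Eu_n$ of size $N$, where $2\leq N\leq\exp(c(n/\log n)^{1/6})$. Then
$$\rat(S)\geq\exp\left(\frac{cn}{(\log N)^4}\right).$$
\end{theorem}

\begin{corollary}[Euler against Pascal]\label{cor}
Fix $a\geq1$. For all sufficiently large $n$:
\begin{enumerate}
\item The least size of $\Eu_n$ lies between $\exp(c(n/\log n)^{1/6})$ and $(2n^2)^{2n^2}$.
\item The infimum of the ratios of the spectrahedral relaxations of $\Eu_n$ of size at most $n^a$ lies between $\exp(cn/(a\log n)^4)$ and $4^{n+1}$. The upper bound already holds for $2^{n+1}\Pa_n$.
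\item The relaxation $S(A_n)$ has ratio at least $\exp(cn/(\log(n+1))^4)$.
\end{enumerate}
\end{corollary}

Thus the diagonal accuracy found in \cite{gn1,gn2} does not extend to all directions. Item 2 also covers intersections of polynomially many relaxations obtained by moving the origin as in \cite{sawsch}.

\begin{warning}[Scope]
The lower bounds concern spectrahedra in $\R^n$, not their projections from higher dimensions. They measure relative error along rays from the origin, not Hausdorff distance.
\end{warning}

\begin{remark}[Earlier work on spectrahedrality]
Not every RCS is a spectrahedron \cite{openai}. Positive results cover the plane \cite{hv}, elementary symmetric polynomials \cite{branden}, matching polynomials \cite{amini}, derivatives of determinants \cite{kummer} and mixed determinants \cite{sra}. They also cover strictly hyperbolic polynomials \cite{kn}, but for $n\geq3$ the homogenization of $A_n$ is singular at the coordinate points at infinity. Our proof of Theorem \ref{exact} applies Sra's method \cite{sra} to a suitable recursion. Reading logarithmic derivatives as largest eigenvalues and adding them by a tensor sum are his ideas. So is the use of compression to reduce the size, which he adapts from Kummer \cite{kummer}.
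\end{remark}

\begin{remark}[Earlier work on size]
Raghavendra, Ryder, Srivastava and Weitz \cite{rrsw} proved that some hyperbolicity cones need exponential size. They use a packing argument, which does not single out a cone and allows only an exponentially small Hausdorff error. Oliveira \cite{oliveira} obtained superpolynomial bounds for explicit cones under a hypothesis from complexity theory. For the ball the size is linear \cite{kummersize,lishu}. Theorem \ref{main} is unconditional, treats one classical sequence of polynomials of degree $n$, and tolerates very large dilations.
\end{remark}

\begin{remark}[Idea of the main proof]
Following \cite{gn2}, we certify that $x$ lies outside $\{L\succeq0\}$ by a \textit{linearizing vector} $v$ with $v^\top L(x)v<0$. We study these vectors for many points $x$ together.
\begin{enumerate}
\item \textbf{A hidden chain.} On a suitable linear subspace, $A_n$ is close to a multiple of a tridiagonal determinant whose off-diagonal entries are the norms of vectors in $\R^b$. Each such entry gives a Lorentz cone, which we call a link. The determinant is homogeneous, so dilations hardly affect this part of $\Eu_n$.
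\item \textbf{A link with little information.} Choose a random direction in each of $k$ links. A linearizing vector in $\R^N$ has entropy at most $\log N$. At some link it therefore carries only about $(\log N)/k$ of information on the direction chosen there.
\item \textbf{Anticommutation.} At that link, the coefficients of $L$ must nearly anticommute. For $k=b^2$ this forces $N$ to be exponential in $b$.
\end{enumerate}
\end{remark}

\section{Preliminaries}\label{prelim}

\begin{convention}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$-th unit vector. All constants hidden in $O(\cdot)$ are absolute. A polynomial is \textit{multiaffine} if it has degree at most one in each variable.
\end{convention}

The polynomial $g=A_n^h$ is real stable, multiaffine and homogeneous of degree $n$, with nonnegative coefficients. Let $\Lambda(g)$ be the connected component of $\{g\neq0\}$ that contains the open positive orthant. By G\aa rding's theorem \cite{garding} it is an open convex cone, so it is preserved by adding nonnegative vectors.

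The slice $\{x\mid(x,\mathbf1)\in\Lambda(A_n^h)\}$ is convex and contains the origin. It is therefore the component of the origin in $\{A_n\neq0\}$, and $\Eu_n$ is its closure. In particular $\Eu_n$ is convex, and
\begin{equation}\label{basic}
A_n\geq0\text{ on }\Eu_n,\qquad \R^n_{\geq0}\subseteq\Eu_n+\R^n_{\geq0}\subseteq\Eu_n.
\end{equation}

\begin{lemma}[Derivatives and irreducibility]\label{der}
Let $g=A_n^h$ with $n\geq1$. Its partial derivatives with respect to its $2n$ variables are positive on $\Lambda(g)$, and $g$ is irreducible.
\end{lemma}

\begin{proof}
For $u\in\Lambda(g)$ and $t\geq0$ we have $0<g(u+te_i)=g(u)+t\partial_ig(u)$. Hence $\partial_ig\geq0$ on $\Lambda(g)$. This derivative is nonzero and multiaffine, hence harmonic, so it is positive by the minimum principle.

The factors of $g$ are homogeneous and use disjoint sets of variables. So if two monomials of $g$ differ by exchanging one variable for another, these two variables belong to the same factor. By \eqref{rec}, $g$ contains all monomials of $\prod_i(x_i+y_i)$, and it contains $y_n\prod_{i\neq j}x_i$ for every $j$. Thus all variables belong to one factor.
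\end{proof}

\section{Counting by insertion of the smallest letter}\label{count}

Give a permutation of $[n+1]$, written as a word, the factor $x_i$ if the letter $i+1$ is immediately followed by a smaller letter. Give it the factor $y_i$ if $i+1$ is immediately preceded by a smaller letter. The sum of the resulting monomials is $A_n^h$ \cite{hagvis,viswil}, and \eqref{rec} records the insertion of the largest letter. We insert the smallest one instead.

\begin{lemma}[Two formulas]
Let $u_1,\dots,u_{2n}$ be the variables of $A_n^h$ and put $g:=A^h_{n-1}(x_2,\dots,x_n,y_2,\dots,y_n)$. Then
\begin{equation}\label{left}
A_n^h=\Big(\sum_iu_i\Big)g-\sum_iu_i^2\,\partial_ig.
\end{equation}
Moreover,
\begin{equation}\label{paths}
A_n(\mathbf x)=\sum_{J\subseteq[n]}\ \prod_{i\in J}x_i\prod_{i\notin J}(1-x_i)\prod_{j=1}^n\big(1+|J\cap[j,n]|\big).
\end{equation}
\end{lemma}

\begin{proof}
Take a permutation of $\{2,\dots,n+1\}$. If $x_i$ is missing from its monomial, inserting $1$ just after $i+1$ multiplies the monomial by $x_i$. If $y_i$ is missing, inserting $1$ just before $i+1$ multiplies it by $y_i$. Each possible position arises exactly once in this way. Hence $A_n^h=\sum_iu_i\,g|_{u_i=0}$, which is \eqref{left}.

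Both sides of \eqref{paths} are multiaffine, so we compare them at the indicator vector of a set $J$. There $A_n$ counts the permutations in which only letters of $J+1$ may be followed by a smaller letter. These are built by inserting $j=n,n-1,\dots,1$ in turn, either at the front or just after a letter of $J+1$ already present. This leaves $1+|J\cap[j,n]|$ choices for $j$.
\end{proof}

Formula \eqref{paths} is equivalent to the inclusion--exclusion formula for the coefficients in \cite[Section 6]{gn2}. It gives a first comparison of the two triangles.

\begin{proposition}[Pascal's orthant as a relaxation]\label{pascal}
We have $2^{-n-1}\Pa_n\subseteq\Eu_n\subseteq2^{n+1}\Pa_n$.
\end{proposition}

\begin{proof}
By \eqref{paths}, the coefficient of $x_i$ in $A_n$ is $2^i-1$. So $A_n(t\mathbf1)=\prod_j(1+a_jt)$ with $a_j>0$ and $\sum_ja_j<2^{n+1}$. Therefore $-2^{-n-1}\mathbf1\in\Eu_n$, and \eqref{basic} gives the first inclusion.

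Let $a_i'$ be the coefficient of $\prod_{j\neq i}x_j$. The Eulerian polynomial is palindromic, so $\sum_ia_i'<2^{n+1}$. For $x\in\Eu_n$, the polynomial $A_n(x+t\sum_{j\neq i}e_j)$ has degree at most $n-1$ in $t$ and is nonnegative for $t\geq0$. Its coefficient of $t^{n-1}$ is $x_i+a_i'$, so $x_i\geq-2^{n+1}$.
\end{proof}

\section{Eulerian rigidly convex sets are spectrahedra}\label{spec}

We construct an LMP together with a polynomial vector in its kernel. The degree of this vector will control the final size.

\begin{proposition}[An LMP with a polynomial kernel vector]\label{pencil}
For each $n\geq1$ there are a homogeneous LMP $L$ and a vector $w$ of forms of a common degree $\delta_n$, both in the variables of $A_n^h$, such that:
\begin{enumerate}
\item $\{L\succ0\}=\Lambda(A_n^h)$;
\item $A_n^h$ divides all entries of $Lw$, but not all entries of $w$;
\item $1+\delta_n\leq(2n^2)^n$.
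\end{enumerate}
\end{proposition}

\begin{proof}
For $n=1$ take $L=(x_1+y_1)$ and $w=1$. Let $n\geq2$, put $f:=A_n^h$, and let $g$ be as in \eqref{left}. Let $G$ index the $2n-2$ variables of $g$. By induction we have $L=\sum_{i\in G}u_iL_i$, of some size $d$, and $w$ for $g$. We regard $\Lambda(g)$ as a cylinder in $\R^{2n}$.

Since $L\succ0$ on the open orthant, $L_i=Q_i^2$ with $Q_i\succeq0$. For $u\in\Lambda(g)$ and $i\in G$, we can compute from $g$ or from $L$ the time at which $u-te_i$ leaves $\Lambda(g)$. Comparing the answers gives
\begin{equation}\label{exit}
\frac{\partial_ig(u)}{g(u)}=\lambda_{\max}\big(Q_iL(u)^{-1}Q_i\big).
\end{equation}
Write $M^{(i)}$ for a matrix $M$ acting on the $i$-th factor of $\bigotimes_{i\in G}\R^d$, and set
$$L^+:=\begin{pmatrix}(u_1+\dots+u_{2n})I&\big(u_iQ_i^{(i)}\big)_{i\in G}\\[2pt] \big(u_iQ_i^{(i)}\big)_{i\in G}^\top&\bigoplus_{i\in G}L^{(i)}\end{pmatrix}.$$
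On $\Lambda(g)$ the Schur complement of the lower block is
$$(u_1+\dots+u_{2n})I-\sum_{i\in G}u_i^2\,(Q_iL^{-1}Q_i)^{(i)}.$$
Largest eigenvalues add in a tensor sum. By \eqref{exit} and \eqref{left}, the least eigenvalue of this complement is $f/g$. Hence $\{L^+\succ0\}=\Lambda(g)\cap\{f>0\}$. This set is convex and contains the open orthant, so it lies in $\Lambda(f)$. Conversely, $g=\partial f/\partial x_1$ is positive on $\Lambda(f)$ by Lemma \ref{der}, so $\Lambda(f)\subseteq\Lambda(g)$. This proves item 1 for $L^+$.

For $i\in G$, the polynomial map $\pi_i(u):=\partial_ig(u)\,u-g(u)e_i$ takes values in $\{g=0\}$. Thus $w_i:=w\circ\pi_i$ satisfies
\begin{equation}\label{ker}
(\partial_ig)\,Lw_i=g\,Q_i^2w_i.
\end{equation}
Modulo the irreducible polynomial $g$ we have $w_i\equiv(\partial_ig)^{\delta_{n-1}}w$, so $w_i\neq0$. As $\det L\neq0$, \eqref{ker} also gives $Q_iw_i\neq0$. Define $w^+$ by its blocks
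$$w^+_0:=g\bigotimes_{j\in G}Q_jw_j,\qquad w_i^+:=-u_i\,\partial_ig\cdot\Big(w_i\otimes\bigotimes_{j\neq i}Q_jw_j\Big),$$
where $w_i$ occupies the $i$-th factor. By \eqref{ker} and \eqref{left}, the lower blocks of $L^+w^+$ vanish and its top block is $f\bigotimes_jQ_jw_j$. The vector $w^+$ is nonzero and does not involve $x_1$, so $f$ does not divide it. Its degree is $\delta_n=(n-1)(1+(2n-2)\delta_{n-1})$. Hence $1+\delta_n\leq2n^2(1+\delta_{n-1})$, which gives item 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Take $L$ and $w$ from Proposition \ref{pencil}. Let the columns of $\Theta$ be an orthonormal basis of the span of the coefficient vectors of $w$. There are at most $(1+\delta_n)^{2n}\leq(2n^2)^{2n^2}$ columns. Write $w=\Theta\hat w$ and $\hat L:=\Theta^\top L\Theta$.

The irreducible polynomial $A_n^h$ divides $\hat L\hat w$ but not $\hat w$. Multiplying by the adjugate shows that it divides $\det\hat L$. So the convex set $\{\hat L\succ0\}$ avoids the zeros of $A_n^h$. It contains $\Lambda(A_n^h)$ and is therefore equal to it. Setting $\mathbf y=\mathbf1$ and taking closures gives $\Eu_n=\{x\mid\hat L(x,\mathbf1)\succeq0\}$.
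\end{proof}

\section{Rudiments of entropy}\label{entropy}

In this section and the next two, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_1$ is the trace norm. A \textit{contraction} is a matrix of operator norm at most $1$. All random variables take finitely many values.

\begin{notation}[Entropy of a random vector]
For $\rho\succeq0$ of size $N$ and trace $1$, put $\ent(\rho):=-\tr(\rho\log\rho)\in[0,\log N]$. Given a random unit vector $\psi\in\R^N$ and a random variable $X$, write
\begin{gather*}
\rho:=\E[\psi\psi^\top],\qquad\rho^X:=\E[\psi\psi^\top\mid X],\\
\ent(\psi\mid X):=\E\ent(\rho^X),\qquad I(X:\psi):=\ent(\rho)-\ent(\psi\mid X).
\end{gather*}
\end{notation}

We use the following standard facts; see \cite[Chapters 11 and 12]{nc}.
\begin{enumerate}
\item[(E1)] If $X$ and $Y$ are independent, then $I(X:\psi)\leq\ent(\psi\mid Y)-\ent(\psi\mid X,Y)$. This follows from the joint convexity of the relative entropy $D$.
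\item[(E2)] $\E\|\sqrt{\rho^X}-\sqrt\rho\|^2\leq I(X:\psi)$. Indeed, $I(X:\psi)=\E D(\rho^X\|\rho)$ and $D(\sigma\|\rho)\geq-2\log\tr(\sqrt\sigma\sqrt\rho)\geq\|\sqrt\sigma-\sqrt\rho\|^2$; see \cite{carlen}.
\item[(E3)] (Fannes.) If the ordered spectra of $\rho$ and $\sigma$ have $\ell^1$-distance at most $t\leq1/e$, then $|\ent(\rho)-\ent(\sigma)|\leq t\log(N/t)$.
\item[(E4)] For symmetric $P$ and $Q$, the $\ell^1$-distance of the ordered spectra is at most $\|P-Q\|_1$. If $P,Q\succeq0$, then also $\|\sqrt P-\sqrt Q\|^2\leq\|P-Q\|_1$ \cite{ps}.
\end{enumerate}

We also need Nayak's bound for random access codes \cite{nayak} in averaged form.

\begin{lemma}[Storing signs in a vector]\label{rac}
Let $\chi$ be uniform in $\{\pm1\}^b$ and let $i$ be independent and uniform in $[b]$. Let $\phi=\phi_\chi\in\R^d$ be unit vectors and let $T_1,\dots,T_b$ be orthogonal involutions. If $\E\|T_i\phi-\chi_i\phi\|^2\leq2/5$, then $\log d\geq b/4$.
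\end{lemma}

\begin{proof}
Measuring $T_i$ in the state $\phi$ fails to return $\chi_i$ with probability $\frac14\|T_i\phi-\chi_i\phi\|^2$, whose mean is at most $1/10$. Let $h$ be the binary entropy. The inequalities of Holevo and Fano and the concavity of $h$ give $\sum_iI(\chi_i:\phi)\geq b(\log2-h(1/10))\geq b/4$. Applying (E1) with $Y=(\chi_1,\dots,\chi_{i-1})$ and summing bounds the left side by $\log d$.
\end{proof}

\section{Almost anticommuting matrices are large}\label{cliff}

Dimension bounds from approximate anticommutation are familiar in the theory of nonlocal games \cite{slofstra,ov,crsv}. We prove the version that we need. Its first ingredient is a form of the quantum union bound; compare \cite{gao}.

\begin{lemma}[Squared errors add]\label{union}
Let $T_1,\dots,T_b$ be orthogonal involutions, $Y$ a vector and $\chi_1,\dots,\chi_b$ signs. For $a$ uniform in $\{0,1\}^b$,
$$\E\Big\|T_b^{a_b}\cdots T_1^{a_1}Y-\Big(\prod_j\chi_j^{a_j}\Big)Y\Big\|^2\leq\sum_j\|T_jY-\chi_jY\|^2.$$
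\end{lemma}

\begin{proof}
Replacing $T_j$ by $\chi_jT_j$, we may assume that all signs are $1$. Let $\Pi_j:=(I+T_j)/2$, an orthogonal projection, and put $Y_0:=Y$ and $Y_j:=\Pi_jY_{j-1}$. The left side equals $2g$, where
$$g:=\langle Y,Y-Y_b\rangle=\sum_j\langle(I-\Pi_j)Y,Y_{j-1}-Y_j\rangle.$$
We have $\sum_j\|Y_{j-1}-Y_j\|^2=\|Y\|^2-\|Y_b\|^2=2g-\|Y-Y_b\|^2\leq2g$. The Cauchy--Schwarz inequality now gives $g\leq2\sum_j\|(I-\Pi_j)Y\|^2=\frac12\sum_j\|T_jY-Y\|^2$.
\end{proof}

\begin{notation}[Test directions]
From now on $b\geq2$ is even. Let $\Omega\subseteq\R^b$ consist of the vectors $\pm e_i$ and the vectors $\pm(e_i+e_j)/\sqrt2$ with $i\neq j$. A random $\omega\in\Omega$ belongs to each of these two families with probability $1/2$ and is uniform within its family.
\end{notation}

\begin{lemma}[Dimension bound]\label{dim}
There is an absolute constant $c_0>0$ with the following property. Let $B\colon\R^b\to\sym_N$ be linear and let $Z\neq0$ be an $N\times M$ matrix. For each $\omega\in\Omega$, suppose that $B(\omega)$ is a contraction and let $U_\omega$ be an orthogonal involution of size $M$. If
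$$\E\|B(\omega)Z-ZU_\omega\|^2\leq\frac{c_0}{b}\|Z\|^2,$$
then $\log(NM)\geq b/4$.
\end{lemma}

\begin{proof}
Assume $\|Z\|=1$ and put $\varepsilon_\omega:=\|B(\omega)Z-ZU_\omega\|$. We use the index $i$ for $\omega=e_i$ and the index $ij$ for $\omega=(e_i+e_j)/\sqrt2$. The averages of the $\varepsilon_i^2$ and of the $\varepsilon_{ij}^2$ are at most $4c_0/b$.

The identity $B^2Z-Z=B(BZ-ZU)+(BZ-ZU)U$ gives $\|(I-B(\omega)^2)Z\|\leq2\varepsilon_\omega$. Since $B_iB_j+B_jB_i=2B_{ij}^2-B_i^2-B_j^2$, it follows that
\begin{equation}\label{anti}
\|(B_iB_j+B_jB_i)Z\|=O(\varepsilon_i+\varepsilon_j+\varepsilon_{ij})\qquad(i\neq j).
\end{equation}
Let $\gamma_i$ be the sign of $B_i$, with the sign of $0$ taken to be $1$. As $1-|t|\leq1-t^2$ on $[-1,1]$, we have $\|(\gamma_i-B_i)Z\|\leq2\varepsilon_i$. The map $T_iY:=\gamma_iYU_i$ is an orthogonal involution on $N\times M$ matrices, and
$$\|T_iZ-Z\|=\|T_i(\gamma_iZ)-\gamma_iZ\|=\|\gamma_iZ-ZU_i\|\leq3\varepsilon_i.$$
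Consecutive terms of the list $\gamma_j\gamma_iZ$, $\gamma_jZU_i$, $B_jZU_i$, $B_jB_iZ$ differ by $O(\varepsilon_i+\varepsilon_j)$. So \eqref{anti} also holds for $\gamma_i$ and $\gamma_j$, and for $i\neq j$ we get
$$\|T_j(\gamma_iZ)+\gamma_iZ\|=\|\gamma_j\gamma_iZ+\gamma_iZU_j\|=O(\varepsilon_i+\varepsilon_j+\varepsilon_{ij}).$$

For $a\in\{0,1\}^b$ put $T^a:=T_b^{a_b}\cdots T_1^{a_1}$. Then $T^aY=\Gamma^aYU^a$ with orthogonal matrices $\Gamma^a$ and $U^a$. Put $\chi_i(a):=\prod_{j\neq i}(-1)^{a_j}$. Choose $a$ and $i$ uniformly and independently, and write $\approx$ when the mean squared distance is $O(c_0)$. The estimates above and Lemma \ref{union} give
$$T_iZ\approx Z,\qquad T^aZ\approx Z,\qquad T^a(\gamma_iZ)\approx\chi_i(a)\gamma_iZ.$$
Consequently the unit vectors $\phi:=\Gamma^aZ$ satisfy
\begin{align*}
T_i\phi&=\gamma_i(T^aZ)(U^a)^\top U_i\approx\gamma_iZ(U^a)^\top U_i\\
&\approx\chi_i(a)\,T^a(\gamma_iZ)(U^a)^\top U_i=\chi_i(a)\,\Gamma^a(T_iZ)\approx\chi_i(a)\phi.
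\end{align*}
The map $a\mapsto(\sum_{j\neq i}a_j)_i$ is its own inverse modulo $2$, because $b$ is even. So $a\mapsto(\chi_i(a))_i$ is a bijection onto $\{\pm1\}^b$. For small $c_0$, Lemma \ref{rac} applies with $d=NM$.
\end{proof}

\section{Linearizing vectors along a chain of Lorentz cones}\label{chain}

Consider a path with vertices $0,\dots,k$. Attach a number $s_l$ to each vertex and a vector $z\in\R^b$ to each link. The link between $l-1$ and $l$ carries the Lorentz cone $s_{l-1}s_l\geq\|z\|^2$, $s_{l-1},s_l\geq0$. Condition (a) below says that an LMP accepts certain boundary points of these cones. Condition (b) says that it is nearly singular at their sums.

\begin{proposition}[Chains need large LMPs]\label{chainprop}
There are absolute constants $c_1>0$ and $b_0$ with the following property. Let $b\geq b_0$ be even and $k=b^2$. Let $P_0,\dots,P_k\in\sym_N$ be positive semidefinite, let $B_1,\dots,B_k\colon\R^b\to\sym_N$ be linear, and put $H_l(\omega):=P_{l-1}+P_l+B_l(\omega)$. Assume:
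\begin{enumerate}
\item[(a)] $sP_{l-1}+s^{-1}P_l+B_l(\omega)\succeq0$ for all $l\in[k]$, $s\in[\frac12,2]$ and $\omega\in\Omega$;
\item[(b)] for each $(\omega_1,\dots,\omega_k)\in\Omega^k$ there is $v\in\R^N$ with
$$\sum_{l=1}^kv^\top H_l(\omega_l)v<k^{-9}\sum_{l=0}^kv^\top P_lv.$$
\end{enumerate}
Then $\log N>c_1b$.
\end{proposition}

\begin{proof}
Suppose that $\log N\leq c_1b$, where $c_1\leq1/16$. The implied constants below do not depend on $c_1$. Since (b) involves finitely many strict inequalities, we may add a small multiple of the identity to each $P_l$ and assume $P_l\succ0$.

For each tuple fix a vector $v$ as in (b), scaled so that $\sum_lv^\top P_lv=k+1$. Choose $\omega_1,\dots,\omega_k$ independently at random, which makes $v$ a random vector. By (a) each $H_l(\omega_l)$ is positive semidefinite, so
\begin{equation}\label{small}
0\leq v^\top H_l(\omega_l)v\leq2k^{-8}.
\end{equation}

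\textbf{1. The two ends of a link have nearly equal entropy.} Let $\theta:=k^{-4}$. Apply (a) with $s=(1+\theta)^{\pm1}$ and use $(1+\theta)^{-1}\leq1-\theta+\theta^2$. This gives
\begin{equation}\label{balance}
\pm(P_{l-1}-P_l)\preceq G_l(\omega):=\theta^{-1}H_l(\omega)+\theta(P_{l-1}+P_l).
\end{equation}
By \eqref{small}, $v^\top G_l(\omega_l)v=O(k^{-3})$. The numbers $v^\top P_lv$ thus have average $1$ and consecutive differences $O(k^{-3})$, so
\begin{equation}\label{unit}
v^\top P_lv=1+O(k^{-2}).
\end{equation}
Let $\psi_l$ be the unit vector in the direction of $P_l^{1/2}v$.

Condition on an event that fixes $\omega_l$. Let $V$ have one column for each tuple in the event, namely its vector $v$ times the square root of its conditional probability. By \eqref{unit}, the conditional mean of $\psi_j\psi_j^\top$ is within $O(k^{-2})$ of $P_j^{1/2}VV^\top P_j^{1/2}$ in trace norm. The latter matrix has the same nonzero eigenvalues as $V^\top P_jV$. Since $\omega_l$ is fixed, \eqref{balance} yields
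$$\|V^\top P_{l-1}V-V^\top P_lV\|_1\leq\tr\big(V^\top G_l(\omega_l)V\big)=O(k^{-3}).$$
Now use (E4), (E3) and $\log N\leq\sqrt k$. For every subfamily $X$ of $(\omega_1,\dots,\omega_k)$ that includes $\omega_l$, we obtain
\begin{equation}\label{same}
\ent(\psi_{l-1}\mid X)=\ent(\psi_l\mid X)+O(k^{-3/2}).
\end{equation}

\textbf{2. Some link carries little information.} Write $\omega_{\leq l}$ and $\omega_{>l}$ for the initial and final subfamilies. By (E1) and \eqref{same},
\begin{align*}
I(\omega_l:\psi_{l-1})&\leq\ent(\psi_{l-1}\mid\omega_{\leq l-1})-\ent(\psi_l\mid\omega_{\leq l})+O(k^{-3/2}),\\
I(\omega_l:\psi_l)&\leq\ent(\psi_l\mid\omega_{>l})-\ent(\psi_{l-1}\mid\omega_{>l-1})+O(k^{-3/2}).
\end{align*}
Summed over $l$, each right side telescopes to at most $\log N+O(k^{-1/2})$. For large $b$ we can therefore fix $l$ with
\begin{equation}\label{info}
I(\omega_l:\psi_{l-1})+I(\omega_l:\psi_l)\leq\delta^2:=\frac{2\log N+1}{k}.
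\end{equation}

\textbf{3. Normalizing this link.} Put $W:=P_{l-1}+P_l$ and
$$F:=P_{l-1}^{1/2}W^{-1/2},\qquad F':=P_l^{1/2}W^{-1/2},\qquad B(\omega):=W^{-1/2}B_l(\omega)W^{-1/2}.$$
Then $F^\top F+F'^\top F'=I$. By (a) for $\pm\omega$, each $B(\omega)$ with $\omega\in\Omega$ is a contraction. Let $\sigma_\omega:=W^{1/2}\,\E[vv^\top\mid\omega_l=\omega]\,W^{1/2}$. Polar decomposition provides a square matrix $V_\omega$ and an orthogonal matrix $O_\omega$ with
$$V_\omega V_\omega^\top=\sigma_\omega,\qquad FV_\omega=(F\sigma_\omega F^\top)^{1/2},\qquad F'V_\omega=(F'\sigma_\omega F'^\top)^{1/2}O_\omega.$$
Let $R$ and $R'$ be the square roots of $\E[\psi_{l-1}\psi_{l-1}^\top]$ and $\E[\psi_l\psi_l^\top]$. For the rest of the proof, $\approx$ means that the mean squared distance over $\omega\in\Omega$ is $O(\delta^2)$. Note that $\delta^2\geq1/k$. From \eqref{info}, \eqref{unit}, (E2) and (E4) we get
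\begin{equation}\label{const}
FV_\omega\approx R,\qquad F'V_\omega\approx R'O_\omega.
\end{equation}

\textbf{4. Comparing opposite directions.} Put $X_\omega:=\frac12(V_\omega+V_{-\omega})$ and $Y_\omega:=\frac12(V_\omega-V_{-\omega})$. As $(I+B(\omega))^2\preceq2(I+B(\omega))$, inequality \eqref{small} gives $\|(I+B(\omega))V_\omega\|=O(k^{-4})$. Using this for $\omega$ and $-\omega$, we find
\begin{equation}\label{swap}
\|B(\omega)X_\omega+Y_\omega\|+\|B(\omega)Y_\omega+X_\omega\|=O(k^{-4}).
\end{equation}
In particular $\|X_\omega\|\leq\|Y_\omega\|+O(k^{-4})$. The parallelogram law and \eqref{unit} give
$$\|X_\omega\|^2+\|Y_\omega\|^2=2+O(k^{-2}),\qquad\|FX_\omega\|^2+\|FY_\omega\|^2=1+O(k^{-2}).$$
Hence $\|X_\omega\|^2\leq1+O(k^{-2})$, and
$$\|F'X_\omega\|^2=\|X_\omega\|^2-\|FX_\omega\|^2\leq\|FY_\omega\|^2+O(k^{-2}).$$
The distribution of $\omega$ is symmetric, so \eqref{const} gives $FX_\omega\approx R$ and $FY_\omega\approx0$. It follows that $F'X_\omega\approx0$, and then $F'Y_\omega\approx R'O_\omega$. Since $F^\top F+F'^\top F'=I$, we conclude that
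$$X_\omega\approx F^\top R,\qquad Y_\omega\approx F'^\top R'O_\omega.$$
Define
$$Z:=\begin{pmatrix}F^\top R&F'^\top R'\end{pmatrix},\qquad U_\omega:=-\begin{pmatrix}0&O_\omega^\top\\O_\omega&0\end{pmatrix}.$$
The matrix $Z$ does not depend on $\omega$, each $U_\omega$ is an orthogonal involution, and \eqref{swap} becomes $B(\omega)Z\approx ZU_\omega$. Also $\|Z\|\geq\|FF^\top R\|\geq1-O(\delta)$, because $FF^\top R\approx FX_\omega\approx R$ and $\|R\|=1$.

Finally, $\delta^2\leq(2c_1+1/b)/b$. If $c_1$ is small and $b_0$ is large, Lemma \ref{dim} gives $\log(2N^2)\geq b/4$. For large $b$ this contradicts $\log N\leq b/16$.
\end{proof}

\section{Finding the chain inside the Eulerian set}\label{embed}

We read \eqref{paths} as a sum over walks. A walk visits the \textit{sites} $n,n-1,\dots,1$ in this order, starts at height $0$ and goes up by one at each site of $J$. Leaving a site at height $q$ contributes the weight $1+q$. These weights are strictly log-concave in $q$. After rescaling the variables, a long run of vanishing variables will therefore filter out all but two consecutive heights.

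\begin{notation}[Parameters]
Let $b$ be a large even number and put
\begin{gather*}
k:=b^2,\qquad m:=2k+1,\qquad\kappa:=1-(m+2)^{-2},\\
\nu:=\lceil70(m+2)^2\log k\rceil,\qquad\epsilon:=\kappa^\nu\leq k^{-70}.
\end{gather*}
Throughout this section we assume
\begin{equation}\label{room}
m(3\nu+3b+1)\leq n/3.
\end{equation}
For $0\leq p\leq m$ and $q\geq0$ put $r_p:=\frac{p+2}{p+1}$ and $d_p(q):=\frac{1+q}{1+p}\,r_p^{\,p-q}$.
\end{notation}

The sequence $d_p$ is log-concave and $d_p(p)=d_p(p+1)=1$. Its neighbouring values are $d_p(p+2)=1-(p+2)^{-2}$ and, for $p\geq1$, $d_p(p-1)=1-(p+1)^{-2}$. Therefore
\begin{equation}\label{decay}
0<d_p(q)\leq\kappa^{\dist(q,\{p,p+1\})}.
\end{equation}

\begin{construction}[The subspace]
The parameters are numbers $s_0,\dots,s_{2k}$ and vectors $z_k,\dots,z_{2k-1}\in\R^b$. We set $z_p:=0$ for all other $p$. Each site $i$ receives a \textit{type} $p(i)$ and a \textit{value} $\xi_i$. A site is \textit{empty} if its value is $0$.

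Starting at site $n$ and going down, we lay out \textit{cells} $p=0,\dots,2k$. In the order of visit, cell $p$ consists of:
\begin{enumerate}
\item $\nu$ empty sites of type $p$;
\item one site of type $p$ with value $s_p$;
\item $\nu$ empty sites of type $p$;
\item $b$ triples of sites of type $p$, where the $j$-th triple has the values
$$\frac{(z_p)_j}{\sqrt{(1+2\mu)\mu^{3(b-j)+2}}}\;\big(1,\,-(1+\mu),\,\mu\big),\qquad\mu:=d_p(p+2);$$
\item $\nu$ empty sites of type $p+1$.
\end{enumerate}
The remaining sites are empty and form the \textit{head}. By \eqref{room} we can give them the types $m-1$ and $m$ so that each type occurs at least $n/4$ times in the head. Finally, define the linear map $\Phi$ into $\R^n$ by
$$\Phi(s,z)_i:=\lambda_i\xi_i,\qquad\lambda_i:=\prod_{j\leq i}r_{p(j)}^{-1}.$$
\end{construction}

Let $f_0,f_1,\dots$ be the standard basis of $\ell^1$, indexed by heights. In this section, norms of operators and functionals refer to $\ell^1$. Let $M_p$ be the operator given by
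\begin{equation}\label{ideal}
uf_p+vf_{p+1}\longmapsto(s_pu+v)f_{p+1}-\|z_p\|_2^2\,u\,f_{p+2}
\end{equation}
that kills the other basis vectors. This is the recursion for a tridiagonal determinant with diagonal entries $s_p$ and off-diagonal entries $\|z_p\|_2$.

\begin{lemma}[Form of $A_n$ on the subspace]\label{form}
Suppose that $0\leq s_p\leq3$ and $z_p\in[0,1]\cdot\Omega$ for all $p$, and that $\kappa^{n/8}\leq t\leq1$. Then $A_n(t\Phi(s,z))$ is a positive multiple of
$$\varphi\big(\tilde M_{2k}\cdots\tilde M_0f_0\big),$$
where $\|\tilde M_p-M_p\|=O(\epsilon)$ and the functional $\varphi$ is within $\epsilon$ of the $m$-th coordinate functional.
\end{lemma}

\begin{proof}
Put $x:=t\Phi(s,z)$. In \eqref{paths}, write the weight $1+q$ at site $j$ as a positive constant times $r_{p(j)}^{\,q}d_{p(j)}(q)$. The powers of the $r_{p(j)}$ multiply to $\prod_{i\in J}\lambda_i^{-1}$. Thus $A_n(x)$ is a positive multiple of
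$$\sum_{J\subseteq[n]}t^{|J|-m}\prod_{i\in J}\xi_i\prod_{i\notin J}(1-x_i)\prod_{j=1}^nd_{p(j)}\big(|J\cap[j,n]|\big).$$
Let $\Sigma f_q:=f_{q+1}$ and $D_pf_q:=d_p(q)f_q$. Let $\tilde M_p$ be the composition, in the order of visit, of the operators $D_{p(i)}((1-x_i)I+\xi_i\Sigma)$ over the sites of cell $p$. The sum above equals $\varphi(\tilde M_{2k}\cdots\tilde M_0f_0)$, where
$$\varphi(f_q):=t^{q-m}\prod_{j\text{ in the head}}d_{p(j)}(q).$$
We have $\varphi(f_m)=1$. For $q\neq m$, \eqref{decay} and \eqref{room} give
$$0<\varphi(f_q)\leq(\kappa^{n/4}/t)^{|q-m|}\leq\kappa^{n/8}\leq\epsilon.$$

Each cell has at most seven nonzero values. They are bounded by $3$ in absolute value, because $z_p\neq0$ implies $p\geq b^2$ and hence $\mu^{3b}\geq1/2$. At every site of a cell, $\lambda_i\leq r_m^{-n/4}\leq\epsilon$, so $x_i=O(\epsilon)$. By \eqref{decay}, $\|D_p\|\leq1$, and $D_p^\nu$ is within $\epsilon$ of the coordinate projection $\Pi_p$ onto the span of $f_p$ and $f_{p+1}$. Hence $\tilde M_p$ is within $O(\epsilon)$ of
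\begin{equation}\label{cell}
\Pi_{p+1}\,C\,\Pi_p(I+s_p\Sigma)\Pi_p,
\end{equation}
where $C$ is the composition of the operators $D_p(I+\xi_i\Sigma)$ over the triples.

We compute $C$ modulo heights above $p+2$. Consider a triple with values $(\xi,\xi',\xi'')=y(1,-(1+\mu),\mu)$. Its transitions $p\to p+1$, $p+1\to p+2$ and $p\to p+2$ have the respective weights
\begin{gather*}
\xi+\xi'+\xi''=0,\qquad\mu^3\xi+\mu^2\xi'+\mu\xi''=0,\\
\mu^2\xi\xi'+\mu(\xi+\xi')\xi''=-y^2\mu^2(1+2\mu).
\end{gather*}
Staying at height $p$ or $p+1$ has weight $1$, and staying at height $p+2$ has weight $\mu^3$. The $j$-th triple is followed by $b-j$ others, so our normalization gives $Cf_p\equiv f_p-\|z_p\|_2^2f_{p+2}$ and $Cf_{p+1}\equiv f_{p+1}$. Thus \eqref{cell} equals $M_p$.
\end{proof}

We only need the sign of $A_n$ at two families of points.

\begin{definition}[Inner and outer points]
Put $\eta:=k^{-11}$ and $\eta':=2k\eta$.

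An \textit{inner point} is a point $\Phi(s,z)$ obtained as follows. Choose $k\leq p<2k$, $a\in[\frac12,2]$ and $\omega\in\Omega$. Set $s_p=a+\eta$, $s_{p+1}=a^{-1}+\eta$ and $z_p=\omega$. Set all other $s_q$ equal to $\eta$ and all other $z_q$ equal to $0$.

An \textit{outer point} is a point $\Phi(s,z)$ with $z_k,\dots,z_{2k-1}\in\Omega$ and
$$s_0=\dots=s_{k-1}=\eta',\quad s_k=1,\quad s_{k+1}=\dots=s_{2k-1}=2,\quad s_{2k}=1-\eta'.$$
\end{definition}

\begin{proposition}[Position of these points]\label{points}
Let $b$ exceed a suitable absolute constant and assume \eqref{room}. Then every inner point lies in $\Eu_n$. If $x$ is an outer point and $\kappa^{n/8}\leq t\leq1$, then $tx\notin\Eu_n$.
\end{proposition}

\begin{proof}
For an inner point we take $t=1$ and consider the whole segment $z_p=\tau\omega$, $0\leq\tau\leq1$. In both cases, call a cell $q$ \textit{idle} if $s_q\in\{\eta,\eta'\}$. Divide $M_q$ and $\tilde M_q$ by $s_q$ for each idle cell. The two operators of any cell now differ by at most $\epsilon'=O(\epsilon/\eta)$.

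In the coordinates $(u,v)$ of \eqref{ideal}, an idle cell acts as $\left(\begin{smallmatrix}1&1/s_q\\0&0\end{smallmatrix}\right)$, an idempotent matrix of norm at most $1/\eta$. An inner point has two other cells, each of norm at most $4$. For an outer point, the cells $k$ and $2k$ have norm at most $2$. Runs of $j<k$ cells between them give
$$\begin{pmatrix}2&1\\-1&0\end{pmatrix}^j=\begin{pmatrix}j+1&j\\-j&1-j\end{pmatrix}.$$
So in both cases every product of consecutive operators $M_q$ has norm at most $\beta:=16\eta^{-2}$.

Expand the product of the $\tilde M_q$ in the differences $\tilde M_q-M_q$. It differs from the product of the $M_q$ by at most
$$\beta\big((1+\beta\epsilon')^m-1\big)=O(k\eta^{-5}\epsilon)=O(k^{-14}).$$
Replacing $\varphi$ by the $m$-th coordinate costs a further $O(\beta\epsilon)$. By Lemma \ref{form}, the value of $A_n$ is thus a positive multiple of $\Delta+O(k^{-14})$, where $\Delta$ is the coefficient of $f_m$ in $M_{2k}\cdots M_0f_0$.

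On the segment of an inner point, $\Delta=(a+\eta)(a^{-1}+\eta)-\tau^2\geq2k^{-11}$. So $A_n>0$ on the segment. It starts in $\R^n_{\geq0}$, where $A_n\geq1$, and hence lies in $\Eu_n$.

For an outer point, the idle cells preserve $(u,v)=(1,0)$. Cell $k$ produces $(1,-1)$, and the following cells preserve this pair until the last one gives $\Delta=-\eta'=-2k^{-10}$. So $A_n(tx)<0$, and $tx\notin\Eu_n$ by \eqref{basic}.
\end{proof}

\section{Explosive loss of accuracy in small size}\label{explo}

\begin{proof}[Proof of Theorem \ref{main}]
Enlarge $b_0$ so that Proposition \ref{points} also applies for $b\geq b_0$. Let $b$ be the least even number with $b\geq b_0$ and $c_1b\geq\log N$. Since $N\geq2$, we have $b=O(\log N)$. The left side of \eqref{room} is $O(b^6\log b)$, so \eqref{room} holds if $c$ is small enough.

Let $S=\{L\succeq0\}$, with $L$ of size $N$, and write
$$L(\Phi(s,z))=L_0+\sum_{q=0}^{2k}s_qQ_q+\sum_{l=1}^kB_l(z_{k+l-1})$$
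with linear maps $B_l$. As $\R^n_{\geq0}\subseteq S$, the matrices $L_0$ and $Q_q$ are positive semidefinite. So are
$$E:=L_0+\eta\sum_{q=0}^{2k}Q_q\qquad\text{and}\qquad P_l:=Q_{k+l}+E\quad(0\leq l\leq k).$$
For $a\in[\frac12,2]$ and $\omega\in\Omega$ we have
$$aP_{l-1}+a^{-1}P_l+B_l(\omega)\succeq E+aQ_{k+l-1}+a^{-1}Q_{k+l}+B_l(\omega).$$
The right side is the value of $L$ at an inner point. It is positive semidefinite by Proposition \ref{points}. Thus condition (a) of Proposition \ref{chainprop} holds.

Since $\log N\leq c_1b$, condition (b) must fail for some tuple $(\omega_1,\dots,\omega_k)$. This means that $\sum_lH_l(\omega_l)\succeq k^{-9}\sum_lP_l$. Let $x$ be the outer point with $z_{k+l-1}=\omega_l$. Collecting terms gives
\begin{align*}
2k\,L\Big(\frac{x}{2k}\Big)&=\sum_{l=1}^kH_l(\omega_l)-\eta'\sum_{q=k}^{2k}Q_q-\eta'Q_{2k}\\
&\succeq(k^{-9}-2\eta')\sum_{l=0}^kP_l\succeq0,
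\end{align*}
because $2\eta'=4k^{-10}\leq k^{-9}$. Hence $x/(2k)\in S$.

Put $K:=\kappa^{-n/16}$. By \eqref{room} we have $\nu\leq n/16$, so $2k\leq\epsilon^{-1}\leq K$. Therefore $t:=1/(2kK)$ lies in $[\kappa^{n/8},1]$, and Proposition \ref{points} shows that $x/(2k)\notin K\Eu_n$. We conclude that
$$\rat(S)\geq K\geq\exp\left(\frac{n}{16(m+2)^2}\right).$$
As $m=2b^2+1=O((\log N)^2)$, the theorem follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
An LMP can be padded with zeros, so the condition $N\geq2$ is harmless. An exact description has ratio $1$, so item 1 follows from Theorems \ref{exact} and \ref{main}. For large $n$, the sizes $n^a$ and $n+1$ are in the range of Theorem \ref{main}. This gives item 3 and the lower bound in item 2. By Proposition \ref{pascal}, $2^{n+1}\Pa_n$ is a relaxation of size $n$ and ratio at most $4^{n+1}$.
\end{proof}

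\begin{remark}[Where accuracy is lost]
The point $x/(2k)\in S\smallsetminus K\Eu_n$ has all its coordinates in $[-1,1]$, so the loss is not an effect at infinity. It belongs to an explicit finite set that depends only on $n$ and $N$. Most of its coordinates vanish and the others have both signs, which places it far in direction from the diagonal.
\end{remark}

\section{Other venues for improvements}\label{other}

\begin{remark}[The exponent]
The least size of $\Eu_n$ is $\exp(n^{\Theta(1)})$, but we do not determine the exponent: our bounds place it between $1/6$ and $2$. Proposition \ref{chainprop} is optimal up to the value of $c_1$. Indeed, take pairwise anticommuting orthogonal involutions $\gamma_1,\dots,\gamma_b$ of size $2^b$. The matrices
$$P_l=e_le_l^\top\otimes I,\qquad B_l(z)=(e_{l-1}e_l^\top+e_le_{l-1}^\top)\otimes\sum_iz_i\gamma_i$$
satisfy (a) and (b) and have size $(k+1)2^b$. A better lower bound would need a different configuration inside $\Eu_n$ or a more economical embedding.
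\end{remark}

\begin{remark}[Other recursions]
Proposition \ref{chainprop} does not involve Eulerian polynomials. Section \ref{embed} relies mainly on the product form of \eqref{paths} and the strict log-concavity of its weights. It is natural to ask which of the other liftings proposed in \cite{gn2} contain such chains.
\end{remark}

\section{Conclusion}\label{con}

The sets attached to Pascal's and Euler's triangles are both spectrahedra, and both are defined by multiaffine polynomials of degree $n$. The first has size $n$, while the second needs size $\exp(n^{\Theta(1)})$. A small LMP can locate the extreme Eulerian root very accurately, as \cite{gn1,gn2} show. Nevertheless, every spectrahedral relaxation of polynomial size is off by a factor of at least $\exp(n^{1-o(1)})$ along some ray from the origin.

\end{document}
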